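\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{remark}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fus}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\title{Under Reversible Markov Mobility, the Worst Offloading Loss from a Speed-Up Vanishes with the Gaps of the Fusible Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Faster user movement is believed to raise the data offloading ratio of device-to-device (D2D) caching networks. This has been shown for a beta approximation of the ratio, with independent exponential contacts. In this paper, we study the exact ratio, with a fixed file size and a fixed deadline, under every stationary reversible Markov mobility model. Links may be dependent, and the transmission rate may be any bounded function of the network state that does not depend on the speed. Let $\Delta(r)$ be the largest decrease of the ratio that can result from multiplying all speeds by $r$. We prove that $\Delta(r)\le\gamma(d)$ for every real $r\ge10^{32}(d+1)^6$, where $\gamma(d)$ is the largest gap between fusible numbers beyond the integer $d$. Thus $\Delta(r)$ decays faster than the reciprocal of the Ackermann function, whereas without reversibility the loss can be of order $1/r$. The gaps are the right scale: $\Delta(r)$ is positive unless $r/2$ is fusible, with a lower bound that is an elementary function of $r$ and of the distance to the fusible numbers. We also prove that the factor $3/2$ never decreases the ratio, and that it is the smallest factor above one with this property.
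\end{abstract}

\section{Introduction}

Storing popular files at user devices allows requests to be served over device-to-device (D2D) links, which relieves the base station (BS) and its backhaul \cite{golrezaei}. Since the devices move, these links appear and disappear. A higher speed brings more contacts before a deadline but shortens each of them, so its net effect is not obvious.

Previous studies reached different conclusions in different models. Mobility was found to be harmful when a file has to be delivered within one contact \cite{jarray}, and helpful for coverage \cite{krishnan} and for delayed offloading \cite{zhou}. Wang, Zhang, Song and Letaief \cite{wang17} let a download extend over several contacts, and took the \emph{data offloading ratio} as the metric. They modeled the links as independent exponential on--off processes, replaced the communication time by a beta variable, and proved that the resulting expression increases with the speed in a homogeneous network. Heterogeneous links were treated in \cite{wang18} under the same approximation.

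When contacts come from actual trajectories, the links of a user are dependent, since they share that user's motion. The question then becomes whether the time average of a function of a Markov process decreases in convex order when the process is accelerated. Related questions go back to Ross \cite{ross}, and comparison results are available when the process and its time reversal are stochastically monotone \cite{bauerle}. Motion on a general map has no such order. Holmes and Peres \cite{holmes} recently proved monotonicity under uniform speed-up for a different quantity, the expected multiple-cover time. For the offloading ratio, stationarity alone shows that \emph{integer} speed-up factors never hurt. At other factors $r$, a periodic route can lose an amount of order $1/r$.

In this paper, we determine the scale of this loss for stationary reversible Markov mobility, with a bounded transmission rate that does not depend on the speed. The file size and the deadline are fixed, as in \cite{wang17}, and no approximation is used. Let $\Delta(r)$ be the worst loss from a speed-up by $r$. It is governed by the \emph{fusible numbers}, a set arising from a puzzle about burning fuses, whose gaps were shown by Erickson, Nivasch and Xu \cite{enx} to shrink extraordinarily fast. We prove three results.
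\begin{itemize}
\item $\Delta(3/2)=0$, and the factors with $\Delta(r)=0$ are closed under sums and products (Theorem~\ref{thm:exact}).
\item For all large real $r$, $\Delta(r)$ is at most the largest fusible gap beyond a constant times $r^{1/6}$. It therefore decays faster than $1/h(r)$ for every positive function $h$ that Peano arithmetic proves total. If the jump rates are bounded, there is no loss at all beyond a threshold that grows correspondingly slowly with their bound. This is the main result (Theorem~\ref{thm:main}).
\item $\Delta(r)>0$ unless $r/2$ is fusible, with an explicit lower bound in terms of the distance to the fusible numbers (Theorem~\ref{thm:lower}).
\end{itemize}
The proofs use the classical device of reflection positivity: two conditionally independent futures of a reversible process can be glued into one stationary path. This gluing loses constant factors, which would be fatal for a monotonicity statement. We arrange for these factors to multiply only terms that telescope over long time spans.

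\section{System Model and Performance Metric}

This section describes the mobility and transmission models, and then defines the offloading ratio and its worst-case loss.

\subsection{User Mobility Model}

The network state $X_t$ consists of the positions of all users, and may also include channel states.

\begin{defn}
A \emph{reversible mobility model} is a stationary Markov process $(X_t)_{t\in\mathbb R}$ with right-continuous paths in a Polish space, such that $(X_{-t})$ has the same finite-dimensional distributions as $(X_t)$. At speed $s>0$, the state at time $t$ is $X_{st}$.
\end{defn}

This notion of speed is that of \cite{wang17}, whose link model is a special case. Other examples are independent reversible random walks on arbitrary maps, Brownian users on a torus, and Ornstein--Uhlenbeck motion around home locations. Models with persistent directions, such as random waypoint, are not covered.

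\subsection{Caching and File Transmission Model}

There are $N_u$ users, and each file has size $C$. Let $x_{i,f}\in\{0,1\}$ indicate whether user $i$ caches file $f$, and let $p^r_{i,f}$ be the probability that it requests this file. Requests are independent of $X$. In state $x$, user $i$ can receive file $f$ over D2D links at rate $\rho_{i,f}(x)$, where $\rho_{i,f}\ge0$ is any bounded measurable function. For instance, it may be a constant while some holder of the file is in range and zero otherwise, or it may reflect path loss and interference. Whatever is missing at the deadline $T^d$ is sent by the BS.

\subsection{Performance Metric}

The offloading ratio of a request that misses the local cache is
\begin{equation}\label{eq:ratio}
\mathcal P_{i,f}(s)=\E\min\Big\{\frac1C\int_0^{T^d}\rho_{i,f}(X_{st})\,dt,\;1\Big\},
\end{equation}
and that of the network is
\begin{equation}
\mathcal P(s)=\frac1{N_u}\sum_{i,f}p^r_{i,f}\big[x_{i,f}+(1-x_{i,f})\mathcal P_{i,f}(s)\big].
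\end{equation}

\begin{defn}
For $r\ge1$, the \emph{worst-case loss} is
\[
\Delta(r)=\sup\big[\mathcal P_{i,f}(s)-\mathcal P_{i,f}(rs)\big],
\]
where the supremum is over all reversible mobility models, all rate functions, and all $C,T^d,s>0$. The factor $r$ is \emph{safe} if $\Delta(r)=0$.
\end{defn}

Constant rates show that $\Delta(r)\ge0$. For every caching strategy, $\mathcal P(rs)\ge\mathcal P(s)-\Delta(r)$.

\section{Data Offloading Ratio Analysis}

We first express the loss through a subadditive function. We then introduce the fusible numbers and derive the inequality through which reversibility enters the main proof. We write $y^\pm=\max(\pm y,0)$ and $\E[Y;\mathcal M]=\E[Y1_{\mathcal M}]$.

\subsection{Shortfall Analysis}

Fix a request, and rescale the time of $X$ so that $sT^d=1$. Let $g=1-T^d\rho_{i,f}/C\le1$, and define
\[
S_t=\int_0^tg(X_u)\,du\quad(t\in\mathbb R).
\]
For $t,u,v\ge0$, put
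\begin{gather*}
\Phi(t)=\E S_t^+,\qquad L(t)=\Phi(t)-t\Phi(1),\\
\kappa(u,v)=L(u)+L(v)-L(u+v).
\end{gather*}
By (\ref{eq:ratio}), $\mathcal P_{i,f}(rs)=1-\Phi(r)/r$, so
\begin{equation}\label{eq:loss}
\mathcal P_{i,f}(s)-\mathcal P_{i,f}(rs)=L(r)/r.
\end{equation}
Let $c_0=\E g(X_0)^+-\Phi(1)$, which lies in $[0,1]$.

\begin{lem}\label{lem:basic}
The functions $L$ and $\kappa$ are unchanged when $g$ is replaced by $-g$, and they have the following properties.

(a) If $Y_1,Y_2$ are increments of $S$ over adjacent intervals of lengths $u,v$, in either order, then
\[
\kappa(u,v)=\E\big[\min(Y_1^+,Y_2^-)+\min(Y_1^-,Y_2^+)\big].
\]

(b) $L$ is continuous and subadditive, with $L(0)=L(1)=0$, $L(t+1)\le L(t)$, and $L(t+h)\le L(t)+c_0h$ for $h\ge0$.

(c) If $Y_1,Y_2,Y_3$ are consecutive increments of lengths $u,j,v$, then
\[
\E[Y_2^+;Y_1+Y_2+Y_3\le0]\le\kappa(j,u)+\kappa(j,v).
\]
\end{lem}
\begin{proof}
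The invariance holds because $\E S_t^+-\E S_t^-$ is linear in $t$. The integrand in (a) equals $Y_1^++Y_2^+-(Y_1+Y_2)^+$. Part (b) follows from $\kappa\ge0$, the boundedness of $g$, and $\Phi(h)\le h\E g(X_0)^+$. On the event in (c), $Y_2^+\le Y_1^-+Y_3^-$, so $Y_2^+\le\min(Y_2^+,Y_1^-)+\min(Y_2^+,Y_3^-)$.
\end{proof}

Thus $\kappa$ measures the cancellation between adjacent increments.

\subsection{Fusible Numbers and Folding}

\begin{defn}
The set $\Fus$ of \emph{fusible numbers} is the smallest set that contains $0$ and contains $(x+y+1)/2$ whenever $x,y\in\Fus$ and $|x-y|<1$. For an integer $d\ge1$, $\gamma(d)$ is the largest gap between consecutive elements of $\Fus\cap[d,\infty)$.
\end{defn}

Taking $x=y$ shows that $\Fus+\frac12\subset\Fus$. We use the following facts from \cite[Section 1, Theorem 1.2, Lemmas 2.3 and 2.4]{enx}. The set $\Fus$ is closed and well-ordered, its elements below $1$ are the numbers $1-2^{-k}$ with $k\ge0$, and
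\begin{equation}\label{eq:enx}
\gamma(d)\le1/F_{\varepsilon_0}(d-7),\qquad d\ge8.
\end{equation}
Here $F_{\varepsilon_0}$ is the function at level $\varepsilon_0$ of the fast-growing hierarchy. It eventually exceeds every function that is provably total in Peano arithmetic, including the Ackermann function.

\begin{lem}\label{lem:scheme}
For each $w\in\Fus$ there are finitely many triples $(\omega_i,t_i,l_i)$, with $\omega_i>0$, $\sum_i\omega_i=w$, $t_i\in[0,w]$ and $l_i\in(0,1)$, such that every function $U$ satisfies
\[
U_w-U_0=\sum_i\omega_i\big(U_{t_i+l_i}+U_{t_i+1-l_i}-2U_{t_i}\big).
\]
\end{lem}
\begin{proof}
For $w=0$, take the empty family. If $w=(x+y+1)/2$, let $l=w-x$, so that $1-l=w-y$. Then $2(U_w-U_0)$ equals
\[
(U_l+U_{1-l}-2U_0)+(U_w-U_l)+(U_w-U_{1-l}).
\]
The last two increments have lengths $x$ and $y$, and induction applies to them.
\end{proof}

We fix such a family for each $w$. For an integer $j\ge1$, define
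\begin{align*}
\Pi_j(U)&=2\sum_i\omega_i\,(U_{t_i+j}-U_{t_i})^+,\\
H_j&=48\sum_i\omega_i\big[\kappa(1,j-l_i)+\kappa(1,j-1+l_i)\big].
\end{align*}
The next lemma bounds two disjoint increments of fusible length in terms of cancellation and of increments of integer length.

\begin{lem}\label{lem:fold}
Let $w\in\Fus$, $a\le b$ and $\sigma,\hat\sigma\in\{\pm1\}$. Put $U_v=\sigma(S_{b+v}-S_b)$ and $\hat U_v=\hat\sigma(S_a-S_{a-v})$. For every integer $j\ge1$ and every event $\mathcal M$,
\[
\E[\min(U_w,\hat U_w)^+;\mathcal M]\le H_j+\E[\Pi_j(U)+\Pi_j(\hat U);\mathcal M].
\]
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

It is essential that the constant does not depend on the number of triples, which is unbounded even for $w<1$.

\section{Effect of Mobile User Speed}

In this section, we first identify non-integer safe factors. We then bound the loss for all large factors, and finally give a lower bound.

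\subsection{Factors That Never Hurt}

\begin{thm}\label{thm:exact}
The factor $3/2$ is safe. Sums and products of safe factors are safe. In particular, for each $k\ge1$, every multiple of $2^{-k}$ that is at least $3(3/2)^k-3$ is safe.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
The file size is arbitrary. Hence, for every bounded function of a stationary reversible Markov process, the average over a time $3T/2$ is smaller in convex order than the average over a time $T$.
\end{remark}

\subsection{Arbitrary Factors}

Two estimates are needed. The first controls $L$ at long lengths by cancellation terms, which will telescope when averaged.

\begin{lem}\label{lem:long}
Let $w\in\Fus$, and let $j\ge1$, $m\ge j+w$ and $n\ge0$ be integers. Then
\begin{multline*}
2L(n+w)-L(n)-L(n+2w)\le2H_j+4\kappa(m,n+w)\\
+8\sum_i\omega_i\big[\kappa(j,n+w+t_i)+\kappa(j,m-j-t_i)\big].
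\end{multline*}
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

The second carries a bound from long lengths back to short ones.

\begin{lem}\label{lem:short}
Let $Z,j\ge1$ be integers and $w\in\Fus\cap[0,Z]$. Suppose that $|L(u)|\le\epsilon$ for all $u\in[j-1,4j+2Z]$ and for all integers $u\in[0,4j+2Z]$. Then $L(Z+w)\le656Z\epsilon$.
\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

Together, the two lemmas bound the maximum of $L$ by half of itself plus controlled terms. This gives the main result.

\begin{thm}\label{thm:main}
Let $d\ge1$ be an integer, and let $r\ge10^{32}(d+1)^6$ be real.

(a) $\Delta(r)\le\gamma(d)$. In particular, if $d\ge8$, then under every reversible mobility model and every caching strategy,
\[
\mathcal P(rs)\ge\mathcal P(s)-1/F_{\varepsilon_0}(d-7).
\]

(b) Suppose that the reversible mobility model is a jump process whose total jump rate at speed $s$ is at most $q/T^d$ in every state. If $4q\le\ln(1/\gamma(d))$, then $\mathcal P(rs)\ge\mathcal P(s)$ for every caching strategy.
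\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

\begin{remark}
Part (a) is uniform in the number of users, the mixing time, the peak rate, the file size and the deadline. The constant $10^{32}$ and the exponent $6$ have not been optimized. The theorem identifies the rate of decay, and is not a numerical guarantee for moderate $r$.
\end{remark}

\subsection{Lower Bound on the Loss}

The error term in Theorem~\ref{thm:main}(a) cannot be removed.

\begin{thm}\label{thm:lower}
There is an absolute constant $c$ such that, if $r>1$ and $\delta=\operatorname{dist}(r/2,\Fus)>0$, then
\[
\Delta(r)\ge\exp\big(-\exp(c\,(r/\delta)^6)\big).
\]
A loss of this size occurs for a finite birth--death chain.
\end{thm}
\begin{proof}
See Appendix F.
\end{proof}

\begin{cor}
The smallest safe factor above $1$ is $3/2$. Moreover, for an absolute constant $c'$ and every integer $d\ge1$,
\begin{align*}
\sup_{r\ge2d}\Delta(r)&\ge\exp\big(-\exp(c'(d/\gamma(d))^6)\big),\\
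\sup_{r\ge10^{32}(d+1)^6}\Delta(r)&\le\gamma(d).
\end{align*}
\end{cor}
\begin{proof}
There is no fusible number in $(1/2,3/4)$, so the first claim follows from Theorems~\ref{thm:exact} and~\ref{thm:lower}. Since $\Fus+\frac12\subset\Fus$, a gap of length $\gamma(d)$ lies in $[d,d+\frac12]$. Apply Theorem~\ref{thm:lower} with $r/2$ at its midpoint. The upper bound is Theorem~\ref{thm:main}(a).
\end{proof}

\section{Examples}

Reversibility cannot be dropped. Consider a user on a periodic route, with period $T^d$ and a uniform phase, who has one very short contact per period that delivers exactly $C$. Its offloading ratio is $1$. After a speed-up by $r$, with fractional part $\{r\}$, each contact delivers $C/r$, and only $\lfloor r\rfloor$ contacts occur with probability $1-\{r\}$. In the limit of short contacts, the loss is $\{r\}(1-\{r\})/r$. At $r=3/2$ this is $1/6$, whereas Theorem~\ref{thm:exact} gives no loss under reversible mobility.

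For moderate factors, Theorem~\ref{thm:exact} shows that
\[
1,\ \tfrac32,\ 2,\ \tfrac94,\ \tfrac52,\ 3,\ \tfrac{13}4,\ \tfrac{27}8,\ \tfrac72,\ \tfrac{15}4,\ 4
\]
are safe. Between them, Lemma~\ref{lem:basic}(b) gives $\Delta(r)\le(r-r_0)/r$ for any safe $r_0\le r$.

\section{Conclusions}

In this paper, we studied the exact data offloading ratio for a fixed file size and deadline under stationary reversible Markov mobility, with a bounded rate that does not depend on the speed. A speed-up by $3/2$ never lowers the ratio. Almost every factor can lower it, but for large factors the worst loss vanishes with the gaps of the fusible numbers. We have not determined the safe factors completely. Each of them is twice a fusible number, and whether the converse holds is left open, the first undecided case being $7/4$.

\section*{Appendix}

\subsection{Proof of Lemma \ref{lem:fold}}

Let $\Xi(U)=U_w-\Pi_j(U)$. We first prove that
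\begin{equation}\label{eq:square}
\int_0^\infty\E\big[\Pr(\Xi(S)>z\mid X_0)^2\big]dz\le H_j.
\end{equation}

\emph{Weights.} For $k\in\mathbb Z$, let $\mathcal E_k=\{2^k<\Xi(S)\le2^{k+1}\}$. Fix $k$. Let $\mathcal T$ be the finite set consisting of $0$ and the $t_i$, and let $\mathcal G_t=\sigma(X_u:0\le u\le t)$. For $t\in\mathcal T$, define
\begin{gather*}
\theta_t=\Pr(\mathcal E_k\mid\mathcal G_t),\qquad
\mu_t=\min_{u\in\mathcal T,\,u\le t}\theta_u,\\
\psi=1_{\mathcal E_k}\min_{u\in\mathcal T}\theta_u.
\end{gather*}
For $0<z<\mu_t$, stop at the first $u\in\mathcal T$ after $t$ with $\theta_u\le z$. Given $\mathcal G_t$, the probability that such a $u$ exists and $\mathcal E_k$ occurs is at most $z$. Hence $\Pr(\psi>z\mid\mathcal G_t)\ge\theta_t-z\ge\mu_t-z$. Integrating over $z$, we get
\begin{equation}\label{eq:weights}
\E[\psi\mid\mathcal G_t]\ge\mu_t^2/2,\qquad\psi\le\mu_t1_{\mathcal E_k}.
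\end{equation}

\emph{Folding.} Fix $i$, and write $t=t_i$, $l=l_i$ and $V_v=S_{t+v}-S_t$. Put $\zeta_i=V_l+V_{1-l}-2V_j^+$. By Lemma~\ref{lem:scheme}, $\Xi(S)=\sum_i\omega_i\zeta_i$.

Draw a second continuation of the path after time $t$, conditionally independent of the first given $\mathcal G_t$, and mark its quantities by primes. Let
\[
Y=V_l+V'_{1-l},\qquad\xi_i=Y-V_j^+-(V'_j)^+.
\]
The two continuations have the same conditional law, so
\[
\E[\psi\mid\mathcal G_t]\,\E[\psi\zeta_i\mid\mathcal G_t]=\E[\psi\psi'\xi_i\mid\mathcal G_t].
\]
By (\ref{eq:weights}), it follows that
\begin{equation}\label{eq:onefold}
\E[\psi\zeta_i]\le2\,\E[\xi_i^+;\mathcal E_k],
\end{equation}
where we used that $\psi=0$ when $\mu_t=0$.

We have $\xi_i\le Y$ and $\xi_i\le(V_l-V_j)+(V'_{1-l}-V'_j)$. Therefore
\[
\xi_i^+\le\min\{Y^+,(V_j-V_l)^-\}+\min\{Y^+,(V'_j-V'_{1-l})^-\}.
\]
By reversibility and the Markov property, the primed continuation read backward, followed by the unprimed one, is a stationary copy of $X$. In this copy, $Y$ is an increment of length $1$. It is adjacent to the increments $V_j-V_l$ and $V'_j-V'_{1-l}$. Lemma~\ref{lem:basic}(a) gives
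\begin{equation}\label{eq:xi}
\E\xi_i^+\le\kappa(1,j-l_i)+\kappa(1,j-1+l_i).
\end{equation}

\emph{Summation.} Let $p_k=\Pr(\mathcal E_k\mid X_0)$. By (\ref{eq:weights}) at $t=0$, $\E[\psi\,\Xi(S)]\ge2^{k-1}\E p_k^2$. The events $\mathcal E_k$ are disjoint, so (\ref{eq:onefold}) and (\ref{eq:xi}) yield
\[
\sum_k2^k\E p_k^2\le4\sum_i\omega_i\E\xi_i^+\le H_j/12.
\]
Minkowski's inequality in $\ell^2(\mathbb Z)$ gives the Hardy-type bound
\[
\sum_k2^k\Big(\sum_{h\ge k}p_h\Big)^2\le(1-2^{-1/2})^{-2}\sum_k2^kp_k^2.
\]
The constant is less than $12$, and the left side is at least $\int_0^\infty\Pr(\Xi(S)>z\mid X_0)^2dz$. This proves (\ref{eq:square}). It also holds for $-g$, with the same $H_j$.

\emph{Two ends.} Given the path on $[a,b]$, the processes $U$ and $\hat U$ are independent. Each is the integral of $\pm g$ along a copy of $X$, started at $X_b$ and $X_a$ respectively. Thus $\E\min\{\Xi(U),\Xi(\hat U)\}^+$ equals
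\[
\int_0^\infty\E\big[\Pr(\Xi(U)>z\mid X_b)\Pr(\Xi(\hat U)>z\mid X_a)\big]dz.
\]
This is at most $H_j$ by (\ref{eq:square}) and the Cauchy--Schwarz inequality. The lemma follows because $\min(U_w,\hat U_w)^+$ is at most $\min\{\Xi(U),\Xi(\hat U)\}^++\Pi_j(U)+\Pi_j(\hat U)$.

\subsection{Proof of Theorem \ref{thm:exact}}

Let $Y_1,Y_2,Y_3$ be the increments of $S$ over the three thirds of $[0,\frac32]$. Then
\begin{align*}
3\Phi(\tfrac12)-\Phi(\tfrac32)&=\E\min\Big\{\sum_kY_k^+,\sum_kY_k^-\Big\}\\
&\ge\int_0^\infty\Pr(\mathcal O_z)\,dz,
\end{align*}
where $\mathcal O_z=\{\max_kY_k>z,\ \min_kY_k<-z\}$. Fix $z$, and put
\[
u(x)=\Pr(Y_1>z\mid X_0=x),\quad v(x)=\Pr(Y_1<-z\mid X_0=x).
\]
Let $\langle\cdot\rangle$ denote the stationary mean. Two adjacent increments are conditionally independent and identically distributed, given the state between them. So one exceeds $z$ and the other is below $-z$ with probability $2\langle uv\rangle$. By Lemma~\ref{lem:basic}(a),
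\[
2\Phi(\tfrac12)-\Phi(1)=2\int_0^\infty\langle uv\rangle\,dz.
\]

Both adjacent pairs are of this kind only if the signs alternate. The pattern $(+,-,+)$ has probability
\begin{multline*}
\E[u(X_{1/2})u(X_1);Y_2<-z]\\
\le\tfrac12\E[u(X_{1/2})^2+u(X_1)^2;Y_2<-z]=\langle u^2v\rangle,
\end{multline*}
by reversibility. Likewise, $(-,+,-)$ has probability at most $\langle uv^2\rangle$. Since $u+v\le1$, inclusion--exclusion gives
\[
\Pr(\mathcal O_z)\ge4\langle uv\rangle-\langle uv(u+v)\rangle\ge3\langle uv\rangle.
\]
Hence $3\Phi(\frac12)-\Phi(\frac32)\ge\frac32[2\Phi(\frac12)-\Phi(1)]$, which is $L(\frac32)\le0$.

Sums of safe factors are safe by subadditivity and (\ref{eq:loss}). Products are safe because the two speed-ups can be applied in turn. Finally, the $2^k$ subset sums of $(3/2)^1,\dots,(3/2)^k$ are distinct modulo $1$. So they represent all multiples of $2^{-k}$ modulo $1$, and each is at most $3(3/2)^k-3$. Adding integers proves the last claim.

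\subsection{Proof of Lemma \ref{lem:long}}

Let $Y_1,Y_2,Y_3$ be the increments over $[-w,0]$, $[0,n]$ and $[n,n+w]$. The left side of the lemma is $\E\Omega$, where
\[
\Omega=(Y_1+Y_2)^++(Y_2+Y_3)^+-Y_2^+-(Y_1+Y_2+Y_3)^+.
\]
This variable is unchanged when $g$ is replaced by $-g$, and it vanishes when $Y_3=0$. It therefore suffices to bound the mean of $\Omega_1=\Omega^+1\{Y_3>0\}$ by half of the right side.

For $Y_3>0$,
\[
\Omega=\int_0^{Y_3}\big(1\{Y_2+z>0\}-1\{Y_1+Y_2+z>0\}\big)dz.
\]
This is nonpositive if $Y_1\ge0$. Otherwise it is the length of $[0,Y_3]\cap[-Y_2,-Y_1-Y_2]$. Hence
\begin{equation}\label{eq:omega}
\Omega_1\le\min\{Y_1^-,\,Y_3^+,\,(Y_1+Y_2)^-,\,(Y_2+Y_3)^+\}.
\end{equation}
Let $V=S_{n+m}-S_n$, $\hat V=S_0-S_{-m}$, and
\[
\mathcal M=\{Y_1+Y_2+V\le0\}\cap\{\hat V+Y_2+Y_3\ge0\}.
\]
If the first condition fails, (\ref{eq:omega}) gives $\Omega_1\le\min\{(Y_1+Y_2)^-,V^+\}$. If the second fails, it gives $\Omega_1\le\min\{(Y_2+Y_3)^+,\hat V^-\}$. By Lemma~\ref{lem:basic}(a),
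\[
\E[\Omega_1;\mathcal M^c]\le2\kappa(m,n+w).
\]

Apply Lemma~\ref{lem:fold} with $a=0$, $b=n$, $\sigma=1$ and $\hat\sigma=-1$, so that $U_w=Y_3$ and $\hat U_w=-Y_1$. By (\ref{eq:omega}),
\[
\E[\Omega_1;\mathcal M]\le H_j+\E[\Pi_j(U)+\Pi_j(\hat U);\mathcal M].
\]
The increments in $\Pi_j(U)$ are over the intervals $[n+t_i,n+t_i+j]$. These lie in $[-w,n+m]$, whose total increment is nonpositive on $\mathcal M$. By Lemma~\ref{lem:basic}(c), $\E[\Pi_j(U);\mathcal M]$ is at most
\[
2\sum_i\omega_i\big[\kappa(j,n+w+t_i)+\kappa(j,m-j-t_i)\big].
\]
The same bound holds for $\Pi_j(\hat U)$, by Lemma~\ref{lem:basic}(c) for $-g$ on $[-m,n+w]$. Adding these bounds completes the proof.

\subsection{Proof of Lemma \ref{lem:short}}

Let $t=Z+w$ and $m=2j$. In every term $\kappa(u,v)$ below, each argument is an integer or is at least $j-1$, and $j-1\le u+v\le2m+t$. By hypothesis, each such term is at most $3\epsilon$.

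Put $V=S_{t+m}-S_t$, $\hat V=S_0-S_{-m}$ and $\mathcal M=\{\hat V+S_t+V\le0\}$. Outside $\mathcal M$, $V^-\le(\hat V+S_t)^+$, so
\[
\E[\min(S_t^+,V^-);\mathcal M^c]\le\kappa(m+t,m)\le3\epsilon.
\]
Next, $S_t=S_Z+(S_t-S_Z)=(S_t-S_w)+S_w$, and so
\[
S_t^+\le S_Z^++(S_t-S_w)^++\min(S_t-S_Z,S_w)^+.
\]
The first two terms involve increments of length $Z$. By Lemma~\ref{lem:basic}(c) on $[-m,t+m]$, each contributes at most $6\epsilon$ on $\mathcal M$.

For the third term, apply Lemma~\ref{lem:fold} with $a=w$, $b=Z$ and $\sigma=\hat\sigma=1$. We have $H_j\le288w\epsilon$. Each increment in $\Pi_j(U)$ or $\Pi_j(\hat U)$ has length $j$ and lies at distance at least $j$ from both ends of $[-m,t+m]$. By Lemma~\ref{lem:basic}(c), these two terms together contribute at most $24w\epsilon$ on $\mathcal M$. Therefore
\[
\E\min(S_t^+,V^-)\le(15+312w)\epsilon.
\]
The same holds for $-g$, so $\kappa(t,m)\le(30+624w)\epsilon$ by Lemma~\ref{lem:basic}(a). This is the only term $\kappa$ to which the opening bound $3\epsilon$ is not applied. Finally,
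\[
L(t)=\kappa(t,m)+L(t+m)-L(m)\le656Z\epsilon.
\]

\subsection{Proof of Theorem \ref{thm:main}}

Let $Z=d+1$ and $W=10^5Z$, and define the scales
\[
J=W^2,\quad M=W^4,\quad N=W^5,\quad Q=34N.
\]
Put
\[
K=-L(Q)\ge0,\quad\beta=\sup_{u\ge2Z-1}L(u)^+,\quad\tau=c_0\gamma(d).
\]
Since $L(u+1)\le L(u)$, the supremum is attained in $[2Z-1,2Z]$. Every $v\in[Z-1,Z]$ has a fusible $w\in[Z-1,v]$ with $v-w\le\gamma(d)$. For this $w$, Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:round}
L(u+v)\le L(u+w)+\tau\qquad(u\ge0).
\end{equation}
Subadditivity gives
\begin{equation}\label{eq:below}
L(u)\ge-K-L(Q-u)\qquad(0\le u\le Q).
\end{equation}
In particular, $|L|\le\beta+K$ on $[2Z-1,17N]$.

\emph{Step 1: long lengths.} For an integer $h$, $L(h)\le0$, so $\kappa(h,v)\le L(v)-L(v+h)$. Average this over $P$ values of $v$ spaced by $1$. The sum telescopes, and the average is at most $2h(\beta+K)/P$, provided that all $v$ and $v+h$ lie in $[2Z-1,17N]$.

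Now average Lemma~\ref{lem:long}, with $w\le Z$, over all integers $j\in[J,2J)$, $m\in[M,2M)$ and $n\in[N,2N)$. The proviso holds for every term. The right side averages to at most
\[
\Big(\frac{384Z}J+\frac{16M}N+\frac{64ZJ}M\Big)(\beta+K)\le\frac{17}W(\beta+K).
\]
Let $\bar L(v)=N^{-1}\sum_{n=N}^{2N-1}L(n+v)$ and $\lambda=\sup_{v\ge Z-1}\bar L(v)$. This supremum is attained in $[Z-1,Z]$. By (\ref{eq:round}), some fusible $w\in[Z-1,Z]$ has $\bar L(w)\ge\lambda-\tau$. Also $\bar L(0)\le0$ and $\bar L(2w)\le\lambda$. For this $w$, the averaged left side of Lemma~\ref{lem:long} is at least $\lambda-2\tau$. Thus
\[
\lambda\le\epsilon_1:=\frac{17}W(\beta+K)+2\tau.
\]
For $u\ge3N$, it follows that $L(u)\le\bar L(u-2N)\le\epsilon_1$. By (\ref{eq:below}), $|L|\le K+\epsilon_1$ on $[3N,17N]$.

\emph{Step 2: short lengths.} At the integers up to $Q$, we have $-K\le L\le0$. So Lemma~\ref{lem:short} applies with $j=4N$ and $\epsilon=K+\epsilon_1$. Together with (\ref{eq:round}), it gives
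\[
\beta\le656Z\Big(K+\frac{17}W(\beta+K)+2\tau\Big)+\tau.
\]
The coefficient of $\beta$ on the right is less than $1/2$. Hence $\beta\le W(K+\tau)$.

\emph{Step 3: absorbing $K$.} We have $r\ge69W^6\ge(2W+1)Q$. By subadditivity,
\begin{equation}\label{eq:final}
L(r)\le L(r-2WQ)-2WK\le W(\tau-K).
\end{equation}
Since $\tau\le\gamma(d)$ and $W\le r$, part (a) follows from (\ref{eq:loss}) and (\ref{eq:enx}).

\emph{Step 4: bounded jump rates.} By (\ref{eq:final}), part (b) follows once we show that $c_0\le e^{4q}K$. In the rescaled time, the jump rate is at most $q$. For $z>0$, let $\mathcal V_z$ be the event that $X$ visits both $\{g>z\}$ and $\{g<-z\}$ during $[0,1]$. Then
\begin{align*}
c_0&=\E\min\Big\{\int_0^1g(X_t)^+dt,\int_0^1g(X_t)^-dt\Big\}\\
&\le\int_0^\infty\Pr(\mathcal V_z)\,dz.
\end{align*}
Consider the paths that visit $\{g>z\}$ and later $\{g<-z\}$. By the strong Markov property at the first time this has happened, the process makes no further jump up to time $2$ with conditional probability at least $e^{-2q}$. Now run it backward from time $2$. From its first visit to $\{g>z\}$, it makes no jump down to time $-1$ with conditional probability at least $e^{-2q}$. The other order of visits is symmetric.

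Let $Y_1,Y_2,Y_3$ be the unit increments on $[-1,2]$. We have shown that $\Pr(\mathcal V_z)$ is at most $e^{4q}$ times the probability that one of $Y_1,Y_3$ exceeds $z$ and the other is below $-z$. Integrating over $z$,
\[
e^{-4q}c_0\le\E\min\Big\{\sum_kY_k^+,\sum_kY_k^-\Big\}=-L(3)\le K.
\]

\subsection{Proof of Theorem \ref{thm:lower}}

We build a chain whose rare excursions are nearly deterministic, and a rate function for which these excursions cause a shortfall over a time $r$ but not over a time $1$. Note that $\delta\le1/4$.

\emph{The rate function.} Let $\phi(x)=\operatorname{dist}(x,\Fus)$ for $x\in\mathbb R$. We claim that, for $|x_1-x_2|\le1$,
\begin{equation}\label{eq:phi}
2\phi\big((x_1+x_2+1)/2\big)\le\phi(x_1)+\phi(x_2).
\end{equation}
Let $z=(x_1+x_2+1)/2$, and let $a_1,a_2\in\Fus$ be nearest to $x_1,x_2$. If $|a_1-a_2|<1$, compare $z$ with $(a_1+a_2+1)/2$. Otherwise, say $a_2\ge a_1+1$. Since $a_1+1\in\Fus$,
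\begin{align*}
2\phi(z)&\le|z-a_1-1|+|z-a_2|\\
&=\max\{a_2-a_1-1,\ |x_1+x_2-a_1-a_2|\}.
\end{align*}
Both entries are at most $|x_1-a_1|+|x_2-a_2|$, the first because $x_2\le x_1+1$. This proves (\ref{eq:phi}).

Let $\tilde\phi(x)$ be the mean of $\phi$ over $[x-\delta/4,x+\delta/4]$. It also satisfies (\ref{eq:phi}), and $|\tilde\phi-\phi|\le\delta/8$. For positions $y\ge0$, define
\[
G(y)=-\tfrac12\tilde\phi(r/2-y)-\frac{\delta y}{4r},\qquad g=G'.
\]
Then $|g|\le1$, so $\rho=C(1-g)/T^d$ is a valid rate function. Moreover, $g$ is $2/\delta$-Lipschitz and is negative beyond $r/2+1$. For $h\ge0$ and $l\in[0,1]$,
\begin{align}
G(h+l)+G(h+1-l)-2G(h)&\le-\delta/(4r),\label{eq:tent1}\\
2G(r/2)-2G(0)&\ge\delta/2.\label{eq:tent2}
\end{align}
The left sides are the integrals of $g$ along the paths $h+|t-l|$ on $[0,1]$ and $|t-r/2|$ on $[0,r]$. Let $\epsilon=\delta^2/(8r)$. A path within $\epsilon$ of the first has $S_1\le0$ by (\ref{eq:tent1}). A path within $\epsilon$ of the second has $S_r\ge\delta/4$ by (\ref{eq:tent2}).

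\emph{The chain.} For $A\ge1$, place state $k$ at position $y_k=A^{-1}\sum_{i=1}^k1/i$. Let $n$ be the first index with $y_n\ge r+4$, so that $n\le e^{A(r+4)}$. On $\{0,\dots,n\}$, the chain jumps from $k$ to $k-1$ at rate $Ak$. It jumps from $k$ to $k+1$ at rate $2A(k+1)$ if $0<k<n$, and at rate $A$ if $k=0$. It is reversible, with $\pi_0=2^{-n}$ and $\pi_k=2^{k-1}\pi_0$ for $k\ge1$.

Start it at $k<n$, stop it on leaving $\{k,\dots,n-1\}$, and put $k'=\max(k,1)$. Then $y_{X_t}-y_k-t$ is a martingale. Its jumps are at most $1/(Ak')$ in size, and its predictable variation grows at rate at most $3/(Ak')$.

We use the martingale Bernstein inequality \cite[Lemma 2.1]{geer}: a martingale that starts at $0$, with jumps at most $B$ in size and predictable variation at most $v$, reaches $x>0$ with probability at most $\exp(-x^2/(2Bx+2v))$. So our martingale exceeds $\epsilon/2$ in absolute value by time $r$ with probability at most
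\begin{equation}\label{eq:dev}
2e^{-bk'},\qquad b=A\epsilon^2/(32r).
\end{equation}
Assume that $b\ge3$. Given $X_{r/2}=0$, the forward and backward paths both avoid such a deviation with probability at least $1/2$. Therefore
\[
\Phi(r)\ge\pi_0\delta/8.
\]

Suppose next that $S_1>0$. Let $k$ be the smallest state visited in $[0,1]$, and let $l$ be a time at which it is visited. Then $y_k\le r/2+1$, and on one side of $l$ the position departs from $y_k+|t-l|$ by more than $\epsilon$. By reversibility, we may consider the forward side at the cost of a factor $2$.

Let $l_0$ be the start, within $[0,1]$, of the holding interval containing $l$. The stopped martingale started at $l_0$ must exceed $\epsilon/2$ in absolute value by time $1$. Otherwise the chain would not reach $n$, we would have $l-l_0\le\epsilon/2$, and the departure would be at most $\epsilon$.

The expected number of holding intervals at $k$ that meet $[0,1]$ is at most $6Ak'\pi_k$. By the strong Markov property and (\ref{eq:dev}),
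\[
\Phi(1)\le\Pr(S_1>0)\le24A\pi_0\sum_{k\ge0}k'2^ke^{-bk'}\le84A\pi_0e^{-b}.
\]
Take $A=c_1(r/\delta)^5$, so that $b\ge c_1r/(2048\delta)$. For a large absolute constant $c_1$, we have $b\ge3$ and $84Ae^{-b}\le\delta/(16r)$. Then
\[
\Delta(r)\ge\frac{\Phi(r)}r-\Phi(1)\ge\frac{2^{-n}\delta}{16r},
\]
and $n\le e^{A(r+4)}$ gives the stated bound.

\end{document}
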